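# A Short Completeness Proof for State-based Steering with Fixed-Radius Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Caron, Pham and Nakamura stated that a randomized planner for a fully actuated system is probabilistically complete when its interpolation is *second-order continuous* (SOC) and a smooth solution with clearance in control space exists. We give a short proof based on open sets and a supremum, with no convergence rates and no perturbation of the solution. It also handles instants of zero velocity, where the original estimates break down. Our statement has two provisos, and counterexamples show that neither can simply be deleted. The planner must try all parents within some fixed radius, as the original proof tacitly does for the nodes it uses. A system that starts at rest must be able to stay there with some control margin. Finally, we observe that no interpolation is both exact at its end states and SOC on all pairs of states. We therefore also apply the proof to an explicit exact interpolation, for which the second proviso is unnecessary.

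## 1. Introduction

A randomized planner is *probabilistically complete* when, on a solvable problem, its probability of failure vanishes as the number of samples grows. Such a guarantee is useful only to the extent that its hypotheses can be checked. For planners that interpolate between states and then test the resulting torques, Caron, Pham and Nakamura [1] proposed checkable hypotheses, called second-order continuity, and derived completeness from them [1, Theorem 1].

Their proof controls two small quantities at once: a time step along a reference solution, and a sampling radius quadratic in that step. This leads to five error terms. One of them is an angle, whose estimate requires first deforming the solution so that its acceleration never vanishes.

We avoid these estimates by choosing the waypoints first and the sampling neighborhoods last (Section 3). Call two nearby states *linked* if steering succeeds between all states close to them. A supremum argument along the solution gives a finite chain of links from start to goal, and the planner follows any such chain with probability tending to one. The only delicate place is a turning point, which we cross in one step, from time $t-h$ to time $t+3h$.

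Our regularity assumptions on the system, the interpolation and the solution are weaker than those of [1]. We do make two provisos that are absent from its statement: all nodes within a fixed radius are tried as parents, and an initial state at rest can be held with some margin. Section 4 shows that the statement is false if either is deleted. It also applies the proof to an interpolation that matches its end states exactly.

## 2. Background

### 2.1. Kinodynamic Constraints

We work in coordinates. A state is a pair $x=(q,v)\in\mathbb R^n\times\mathbb R^n$ of a configuration and a velocity, and it evolves by $\dot x=f(x,u)$. The control $u$ must lie in a set $\mathcal U_{\rm adm}$, such as a box of torque limits. The state must lie in an open set $\mathcal X_{\rm free}$.

### 2.2. Randomized Planners

The planner is Algorithm 1 of [1]. Its roadmap starts with the single node $x_{\rm init}$, and each iteration does the following:

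1. Draw a sample $x'\in\mathcal X_{\rm free}$.
2. Select a set of *parents* among the current nodes.
3. For each parent $x$ such that $\mathrm{STEER}(x,x')$ succeeds, add the node $x'$ and the edge $(x,x')$.

Every node is thus joined to $x_{\rm init}$ by a path in the roadmap.

### 2.3. Steering Method

State-based steering computes a curve $\gamma_{\rm int}=\mathrm{INTERPOLATE}(x,x')$. It succeeds if the states of this curve are free and the controls needed to follow it are admissible. As in the proof in [1], success inserts $x'$ itself. A roadmap path is a trajectory of the system when its curves match their end states exactly. We return to this point in Section 4.2.

### 2.4. Previous works

The probabilistic part of our argument is classical. Švestka [2] derived completeness from general properties of the local planner. Kavraki, Kolountzakis and Latombe [3] bounded the failure probability by covering a path with balls. Ladd and Kavraki [4] treated planning as computing the transitive closure of a relation, which is the viewpoint taken here. The attraction sequences of LaValle and Kuffner [5] play a similar role. For a kinodynamic system, the work lies in showing that a suitable chain exists.

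Such chains have been built for particular steering methods. Kleinbort et al. [6] treat forward propagation of random controls, Schmerling et al. [7] optimal steering of linear affine systems, and Duong et al. [8] polynomial steering of differentially flat systems. On the negative side, Kunz and Stilman [9] showed that the extension rule can destroy completeness, and Moncton and Frew [10] showed that pruning can invalidate an induction along a chain of balls.

The closest work is [1], from which we take the setting, the discrete acceleration and the SOC conditions. We know of no proof of its theorem other than its authors'. That proof has two gaps that ours avoids. It treats $\|\Delta\dot\gamma\|/\|\Delta\gamma\|$ as bounded along the solution $\gamma$, which fails near an instant where $\dot\gamma=0\neq\ddot\gamma$. It also needs a solution whose acceleration never vanishes, which Rolle's theorem rules out for rest-to-rest motions with one degree of freedom.

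### 2.5. Terminology

Norms are Euclidean. For $x=(q,v)$ and $x'=(q',v')$, write $\Delta x=x'-x$, and similarly $\Delta q$ and $\Delta v$. When $q\ne q'$, the *discrete acceleration* is
$$
A(x,x')=\frac{\|v\|}{\|\Delta q\|}\,\Delta v .
$$
It is continuous on $\{q\neq q'\}$ and vanishes when $v=0$.

A *solution* is a curve $\gamma:[0,T]\to\mathbb R^n$ whose state $(\gamma,\dot\gamma)$ goes from $x_{\rm init}$ to $x_{\rm goal}$ within $\mathcal X_{\rm free}$ under admissible controls $u(t)$. It has *$\delta$-clearance*, for $\delta>0$, if the ball of radius $\delta$ around each $u(t)$ lies in $\mathcal U_{\rm adm}$.

## 3. Completeness Theorem

### 3.1. System assumptions

**Assumption 1.** *The system is fully actuated, and the control $F(x,a)$ that produces the acceleration $a\in\mathbb R^n$ at the state $x$ is continuous in $(x,a)$.*

This follows from Assumptions 1 and 2 of [1]. We need neither Lipschitz constants nor compactness of $\mathcal U_{\rm adm}$. We use only that
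$$
W=\{(x,a):\ x\in\mathcal X_{\rm free},\ F(x,a)\in\operatorname{int}\mathcal U_{\rm adm}\}
$$
is open. Steering succeeds whenever the state and acceleration of $\gamma_{\rm int}$ stay in $W$.

A free state $x=(q,0)$ is called *turning* if $(x,0)\notin W$: the system is at rest but cannot be held there with any margin. The top of a high swing of a weakly actuated pendulum is turning. Its hanging equilibrium is not.

### 3.2. Interpolation and planner assumptions

**Assumption 2 (Second-order continuity).** *There are constants $\eta,\nu\geq 0$ such that, whenever $q\neq q'$, the curve $\gamma_{\rm int}=\mathrm{INTERPOLATE}(x,x')$ is $C^2$ and satisfies at all its times $\tau$*
$$
\|(\gamma_{\rm int},\dot\gamma_{\rm int})(\tau)-x\|\le\eta\|\Delta x\|,
\qquad
\|\ddot\gamma_{\rm int}(\tau)-A(x,x')\|\le\nu\|\Delta x\|. \tag{1}
$$

These inequalities are Assumptions 4 and 5 of [1], in the form used in its proof.

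**Assumption 3.** *Samples are independent, with a common law $\mu$ that gives positive mass to every nonempty open subset of $\mathcal X_{\rm free}$. For some fixed $r>0$, the parents of a sample include all nodes at distance less than $r$ from it.*

The radius $r$ may be arbitrarily small. This assumption spells out the last step of the proof in [1], where a node in one small ball is taken to be tried as a parent of any sample in the next.

### 3.3. Completeness theorem

Consider the pairs of free states, at distance less than $r$, on which steering succeeds. Write $x\rhd x'$, and call $(x,x')$ a *link*, if $(x,x')$ lies in the interior of this set of pairs. Links form an open set by definition. Write $x\rightsquigarrow x'$ if a finite, possibly empty, chain of links leads from $x$ to $x'$.

We need two lemmas, both under Assumptions 1 and 2. Their proofs take a few lines each and are in Appendix A.

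**Lemma 1.** *For each $(z,a)\in W$ there is $\varepsilon>0$ such that $x\rhd x'$ whenever*
$$
q\ne q',\qquad \|x-z\|<\varepsilon,\qquad \|x'-z\|<\varepsilon,\qquad \|A(x,x')-a\|<\varepsilon .
$$

**Lemma 2.** *Let $((q,0),a)\in W$ with $a\neq0$. For real $\lambda,\kappa$, let $[\lambda,\kappa]$ denote any family of states of the form*
$$
\big(q+\lambda h^2a+o(h^2),\ \kappa ha+o(h)\big),\qquad h\downarrow0 .
$$
*If $|\kappa|(\kappa'-\kappa)=|\lambda'-\lambda|>0$, then $[\lambda,\kappa]\rhd[\lambda',\kappa']$ for all small $h>0$.*

**Theorem 1.** *Under Assumptions 1–3, suppose that there is a $C^2$ solution with $\delta$-clearance and that $x_{\rm init}$ is not turning. Let $G$ be any open neighborhood of $x_{\rm goal}$. If $x_{\rm goal}$ itself is sampled with positive probability, $G=\{x_{\rm goal}\}$ is also allowed. Then there are $m\geq1$ and $p>0$ such that, after $N$ iterations, the roadmap contains a path from $x_{\rm init}$ to $G$ with probability at least*
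$$
1-m(1-p)^{\lfloor N/m\rfloor}.
$$
*In particular, the planner is probabilistically complete.*

*Proof.* We may assume $x_{\rm init}\neq x_{\rm goal}$. Let $\gamma:[0,T]\to\mathbb R^n$ be the solution and put $z(t)=(\gamma(t),\dot\gamma(t))$. By clearance, $(z(t),\ddot\gamma(t))\in W$ for all $t$. Call $t$ turning if $z(t)$ is turning. At such a time $\dot\gamma(t)=0$ and $\ddot\gamma(t)\ne0$, so turning times are isolated.

We first show that $x_{\rm init}\rightsquigarrow x_{\rm goal}$. The set
$$
S=\{s\in[0,T]:\ s\text{ is not turning and }x_{\rm init}\rightsquigarrow z(s)\}
$$
contains $0$. Put $t=\sup S$ and $a=\ddot\gamma(t)$.

**Case 1: $t$ is not turning.** We claim that $z(s)\rightsquigarrow z(s')$ for all $s<s'$ close enough to $t$.

- Suppose $\dot\gamma(t)\ne0$. As $s,s'\to t$, the difference quotients of $\gamma$ and $\dot\gamma$ over $[s,s']$ tend to $\dot\gamma(t)$ and $a$. Hence $\gamma(s)\neq\gamma(s')$ and $A(z(s),z(s'))\to a$. Lemma 1 gives $z(s)\rhd z(s')$.
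- Suppose $\dot\gamma(t)=0$, so that $(z(t),0)\in W$. Fix another state $y$ at rest, close to $z(t)$. Since $A$ vanishes between states at rest, Lemma 1 gives $z(t)\rhd y\rhd z(t)$. Links form an open set, so $z(s)\rhd y\rhd z(s')$.

Take $s\in S$ close to $t$. If $t<T$, the claim puts a non-turning time $s'>t$ in $S$, which is impossible. So $t=T$, and $x_{\rm init}\rightsquigarrow z(s)\rightsquigarrow z(T)$.

**Case 2: $t$ is turning.** Then $t\notin S$, so $t-h\in S$ for arbitrarily small $h>0$. In the notation of Lemma 2, Taylor's formula reads $z(t+\kappa h)=[\kappa^2/2,\kappa]$. If $t<T$, that lemma gives
$$
z(t-h)=[\tfrac12,-1]\ \rhd\ [\tfrac92,3]=z(t+3h),
$$
and so $t+3h\in S$, which is impossible. Thus $t=T$. Let $c\in(0,1)$ solve $1-c=\frac12+c^2$. Lemma 2 then completes the chain:
$$
z(T-h)=[\tfrac12,-1]\ \rhd\ [-c^2,-c]\ \rhd\ [0,0]=z(T). \tag{2}
$$

**Conclusion of the proof.** Fix a chain $x_{\rm init}=x_0\rhd x_1\rhd\dots\rhd x_m=x_{\rm goal}$. Choose open neighborhoods $B_i\subset\mathcal X_{\rm free}$ of the $x_i$ such that every pair in $B_{i-1}\times B_i$ is a link, and replace $B_m$ by $B_m\cap G$. Then $p=\min_{1\le i\le m}\mu(B_i)$ is positive.

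Take $m$ consecutive blocks of $\lfloor N/m\rfloor$ iterations. Except with probability at most $m(1-p)^{\lfloor N/m\rfloor}$, block $i$ contains a sample in $B_i$ for every $i$. If the roadmap has a node in $B_{i-1}$ when block $i$ begins, that node is a parent of this sample and steering succeeds. Since $x_{\rm init}\in B_0$, induction gives a node in $B_m\subset G$. ∎

## 4. The hypotheses and state-based steering in practice

### 4.1. Initial state and parent selection

**Proposition 1.** *Theorem 1 becomes false if either the condition on $x_{\rm init}$ or the condition on parents is deleted. This holds even for affine dynamics, a compact control set and a polynomial solution.*

*Proof.* Take $\ddot q=u+2$ with $|u|\le1$, and sample uniformly from $\mathcal X_{\rm free}=(-20,20)^2$. Let $\mathrm{INTERPOLATE}(x,x')$ be an arc of constant acceleration $A(x,x')$ ending at $x'$, with $A=0$ if $q=q'$. Make it short enough that its states are free and within $\|\Delta x\|$ of $x'$. Then (1) holds with $\eta=2$ and any $\nu$, and steering succeeds exactly when $1\le A(x,x')\le3$.

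*Initial state.* The curve $\gamma(t)=t^2$ goes from the turning state $(0,0)$ to $(1,2)$ with $u=0$. But $A((0,0),x')=0$ for every $x'$, so the roadmap never grows, however parents are selected.

*Parents.* Let the only parent be the node nearest in configuration, which is the rule displayed in [1, Section 2.2]. The curve $\gamma(t)=10t+\frac34t^2$ goes from $(0,10)$ to $(10.75,11.5)$ with $u=-\frac12$. We have $A((0,10),(9,12))=20/9\in(1,3)$. So, with positive probability, the first sample $(q_1,v_1)$ is accepted and satisfies $0<q_1<10$ and $v_1>11.75$.

From then on, every sample with $q\ge q_1$ has a parent with $q\ge q_1$. Accepted edges have $A>0$, so they increase the velocity. By induction, all nodes with $q\ge q_1$ have $v\ge v_1$. The neighborhood $\{q>10,\ v<11.75\}$ of the goal is never reached. ∎

Neither our proof nor that of [1] decides completeness when the parents are only the $k$ nearest nodes in the *state* space.

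### 4.2. An exact interpolation

No interpolation can match both end states exactly and satisfy (1) on all pairs. To see this, take $x=(q,v)$ and $x'=(q-\epsilon v,v)$, with $v\ne0$, $\epsilon>0$ and $\eta\epsilon<1$. By (1), $\|\dot\gamma_{\rm int}-v\|<\|v\|$ throughout. Hence $\langle\gamma_{\rm int},v\rangle$ increases, and the curve cannot go from $q$ to $q-\epsilon v$.

Requiring exactness on all pairs would therefore make Theorem 1, like the theorem of [1], vacuous. However, our proof uses only a few kinds of links, and these can be checked directly for an exact interpolation.

For $q\ne q'$, put
$$
\bar v=\tfrac12(v+v'),\qquad
\theta=\frac{\|\Delta q\|}{\max\{\|\Delta q\|,\|\bar v\|\}} .
$$
Let $P:[0,\theta]\to\mathbb R^n$ be the cubic with initial state $x$ and
$$
\ddot P(\sigma\theta)=\frac{\Delta v}{\theta}+(6-12\sigma)\,\frac{\Delta q-\theta\bar v}{\theta^2},
\qquad 0\le\sigma\le1. \tag{3}
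$$
Integrating twice shows that its final state is $x'$. This is the standard Hermite cubic, with a duration modeled on the one-dimensional choice in [1, Section 4.2]. When $q=q'$, we let steering fail.

**Proposition 2.** *Under Assumptions 1 and 3, suppose that there is a $C^3$ solution with $\delta$-clearance. With the interpolation (3), the conclusion of Theorem 1 holds whether or not $x_{\rm init}$ is turning. Moreover, every roadmap path is a trajectory of the system with admissible, piecewise continuous control.*

*Proof.* The last assertion follows from exactness. The triple $(P,\dot P,\ddot P)(\sigma\theta)$ is continuous in $(x,x',\sigma)$ for $q\neq q'$, and $\sigma$ ranges over a compact set. So a pair with $q\ne q'$ and $\|\Delta x\|<r$ is a link as soon as its own triple stays in $W$.

Between states at rest, $\theta=1$ and $P(\sigma)=q+(3\sigma^2-2\sigma^3)\Delta q$. The triple is then within $O(\|\Delta q\|)$ of $(q,0,0)$. This gives the links $z(t)\rhd y\rhd z(t)$ of Case 1.

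Next, let $x=z(s)$ and $x'=z(s')$, where $s<s'$ tend to a fixed time $t$, and put $H=s'-s$. Suppose that $\|\bar v\|/H$ stays bounded away from zero. The trapezoid rule gives $\Delta q=H\bar v+O(H^3)$. Hence, for small $H$,
$$
\theta=\frac{\|\Delta q\|}{\|\bar v\|}=H+O(H^2),
\qquad
\|\Delta q-\theta\bar v\|\le2\|\Delta q-H\bar v\|=O(H^3).
$$
By (3), $\ddot P\to\ddot\gamma(t)$ uniformly. Since $\theta\to0$, also $(P,\dot P)\to z(t)$ uniformly. Thus $z(s)\rhd z(s')$ eventually.

The condition on $\|\bar v\|/H$ holds when $\dot\gamma(t)\ne0$, which gives the remaining links of Case 1. At a turning time $t$, Taylor's formula shows that it holds for
$$
(s,s')=(t-h,\,t+3h),\qquad (t-h,\,t),\qquad (t,\,t+h).
$$
The first pair is the crossing in Case 2. The second replaces (2). The third shows that $S$ is nonempty even when $0$ is turning. The rest of the proof of Theorem 1 is unchanged. ∎

## 5. Conclusion

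For fully actuated systems and solutions with clearance, completeness under second-order continuity follows from the openness of $W$, limits of the discrete acceleration, and a supremum argument. The proof applies to planners that try all parents within a fixed radius and start from a non-turning state. With the cubic (3) and a $C^3$ solution, it yields exact trajectories without the condition on the initial state. Nearest-neighbor selection in the state space is not settled here.

## References

[1] S. Caron, Q.-C. Pham, Y. Nakamura, Completeness of randomized kinodynamic planners with state-based steering, *Robotics and Autonomous Systems* 89 (2017) 85–94. Preliminary version in ICRA 2014. Numbering and comments here refer to arXiv:1511.05259.

[2] P. Švestka, On probabilistic completeness and expected complexity of probabilistic path planning, Technical Report UU-CS-1996-20, Utrecht University, 1996.

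[3] L. E. Kavraki, M. N. Kolountzakis, J.-C. Latombe, Analysis of probabilistic roadmaps for path planning, *IEEE Transactions on Robotics and Automation* 14 (1) (1998) 166–171.

[4] A. M. Ladd, L. E. Kavraki, Generalizing the analysis of PRM, in: ICRA, 2002, pp. 2120–2125.

[5] S. M. LaValle, J. J. Kuffner, Randomized kinodynamic planning, *International Journal of Robotics Research* 20 (5) (2001) 378–400.

[6] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, D. Halperin, Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation, *IEEE Robotics and Automation Letters* (2019), arXiv:1809.07051.

[7] E. Schmerling, L. Janson, M. Pavone, Optimal sampling-based motion planning under differential constraints: the drift case with linear affine dynamics, in: CDC, 2015, pp. 2574–2581.

[8] T. Duong, C. W. Ramsey, Z. Kingston, W. Thomason, L. E. Kavraki, Ultrafast sampling-based kinodynamic planning via differential flatness, arXiv:2603.16059, 2026.

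[9] T. Kunz, M. Stilman, Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete, in: *Algorithmic Foundations of Robotics XI*, Springer, 2015, pp. 233–244.

[10] M. Moncton, E. Frew, Achieving asymptotic near-optimality without δ-similarity, arXiv:2609.04464, 2026.

## Appendix A. Proofs of the lemmas

*Proof of Lemma 1.* A pair satisfying the four conditions has $\|\Delta x\|<2\varepsilon$. By (1), the state of $\gamma_{\rm int}$ stays within $(1+2\eta)\varepsilon$ of $z$, and its acceleration stays within $(1+2\nu)\varepsilon$ of $a$. Since $W$ and $\mathcal X_{\rm free}$ are open, for small enough $\varepsilon<r/2$ both states are free and steering succeeds. The four conditions define an open set of pairs, so all these pairs are links. ∎

*Proof of Lemma 2.* Both states tend to $(q,0)$, and their configurations differ for small $h$ because $\lambda\ne\lambda'$. Their discrete acceleration is
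$$
\frac{|\kappa|\,h\|a\|+o(h)}{|\lambda'-\lambda|\,h^2\|a\|+o(h^2)}\,\big((\kappa'-\kappa)ha+o(h)\big)
\ \longrightarrow\ \frac{|\kappa|(\kappa'-\kappa)}{|\lambda'-\lambda|}\,a=a ,
$$
so Lemma 1 applies. ∎
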